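\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Approximating the maximum with one hidden layer\\ via tensor unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}

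\begin{document}
\maketitle

\begin{abstract}
We determine how many neurons a network with one hidden layer needs in order to approximate the maximum of $d$ numbers in $[0,1]$. Safran, Reichman and Valiant proved polynomial lower bounds for this problem, at inverse-polynomial accuracy and under a bound on the weights. We show that the mean squared error follows an exact staircase: if the width satisfies $d^k\ll N\ll d^{k+1}$, the best network leaves a fraction $2^{-k}+o(1)$ of the variance unexplained. We also find the logarithm of the optimal width up to universal constants, for every $d\geq3$ and every sufficiently small error, both in mean square and in the uniform norm. In particular, a small constant uniform error requires width $2^{\Theta(\sqrt d)}$, whereas two hidden layers achieve it with $O(d)$ neurons. The upper bounds use ReLU networks. The lower bounds allow arbitrary weights and a different activation at each neuron. They adapt a method from the study of single-index models: decompose the problem by degree, and unfold the coefficient tensor of each degree into a matrix.
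\end{abstract}

\tableofcontents

\section{Introduction}

The maximum function
\[
F_d(x)=\max(x_1,\dots,x_d),\qquad x\in[0,1]^d,
\]
is a basic test of what neural networks can express. It is the operation performed by a pooling layer, and every continuous piecewise linear function is a signed sum of maxima of affine functions \cite{WS05}. The depth and width needed to compute it exactly have therefore been studied closely \cite{MB17,HBDS21,Saf26a}. For $d\geq3$, no ReLU network with one hidden layer computes it exactly \cite{MB17}, although such networks approximate it to any accuracy.

Safran, Reichman and Valiant \cite{SRV24} asked how many neurons it takes to approximate the maximum. For uniformly distributed inputs, they showed that two hidden layers of width $O(d^2)$ reach any accuracy. For one hidden layer, they proved that a network of width $d^k$ whose weights are at most exponential in $d$ has mean squared error at least $d^{-O(k)}$. As they point out in \cite{SRV25}, this separation is only polynomial, and it needs inverse-polynomial accuracy. It leaves open that width $\mathrm{poly}(d,1/\eps)$ suffices for error $\eps$. The following questions remain:
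\begin{quote}
\emph{What error can one hidden layer of width $d^k$ achieve on the maximum? How does the optimal width depend on the dimension and the accuracy? And can very large weights, or well-chosen activations, reduce it?}
\end{quote}

We answer these questions using an idea from a different problem. Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS25} study how to learn a single-index function $\sigma(\ip wx)$. They expand it in spherical harmonics, the basis suited to the symmetry of their problem, and find that the problem decouples across degrees. At degree $\ell$ the coefficient tensor is a multiple of the traceless part of $w^{\otimes\ell}$, whatever the link $\sigma$. They recover $w$ by unfolding this tensor into a matrix.

A network with one hidden layer is a sum of $N$ single-index functions, so suitable unfolded tensors of the network have rank at most $N$. This remains true however large the weights are. A symmetric target, on the other hand, spreads evenly over the diagonal of its unfolded tensor, and a matrix of low rank cannot imitate this. For the maximum the symmetry group consists of the permutations of the coordinates, and the variance comes from a layer of thickness about $1/d$ along the boundary of the cube. Most of our work goes into constructing unfoldings that suit this geometry and never evaluate the network outside the cube, where nothing is known about it.

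\subsection{Summary of main results}

The results are collected in Table~\ref{tab:main}.

\paragraph*{An exact staircase.} Under the uniform distribution, $\Var(F_d)=(1+o(1))d^{-2}$. Fix an integer $k\geq0$ and let $d^k\ll N\ll d^{k+1}$. Theorem~\ref{thm:stair} states that
\[
\inf_{g\text{ of width }N}\ \E\big[(g(x)-F_d(x))^2\big]=\big(2^{-k}+o(1)\big)\Var(F_d).
\]
Thus each additional power of $d$ in the width halves the squared error. The reason is that the problem decouples across the degrees of the Hoeffding decomposition. The degree-$\ell$ component carries a fraction $2^{-\ell}$ of the variance in the limit. Networks of width $O(d^\ell)$ approximate it to any fixed relative accuracy, and all networks of width $o(d^\ell)$ are asymptotically orthogonal to it.

\paragraph*{The optimal width at all accuracies.} Theorems~\ref{thm:L2} and~\ref{thm:sup} give the logarithm of the optimal width up to universal constants, with no relation assumed between dimension and accuracy. For example, root mean squared error $d^{-2}$ requires width $d^{\Theta(\log d)}$, and a small constant uniform error requires width $2^{\Theta(\sqrt d)}$.

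\paragraph*{Weights and activations.} The lower bounds hold for all sums of $N$ locally integrable ridge functions. The upper bounds are attained by ReLU networks whose weights are polynomial in the dimension and the width bound. Hence large weights and special activations change neither the staircase nor the order of the logarithm of the width.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Error & Optimal width $N$ & Statement\\
\hline\hline
Mean square, $(2^{-k}+o(1))\Var(F_d)$ & plateau on $d^k\ll N\ll d^{k+1}$ & Theorem~\ref{thm:stair}\\
\hline
Root mean square, $e^{-L}/d$ & $\log N\asymp L\log(2+d/L)$ & Theorem~\ref{thm:L2}\\
\hline
Uniform, $e^{-L}$ & $\log N\asymp L+\sqrt{d\min(d,L)}\,\log L$ & Theorem~\ref{thm:sup}\\
\hline
\end{tabular}
\caption{Approximating the maximum on $[0,1]^d$ with one hidden layer. In the first row, $k$ is fixed and $d\to\infty$. The other rows hold for all $d\geq3$ and all $L$ above a universal constant.}
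\label{tab:main}
\end{table}

\medskip
Section~\ref{sec:setting} fixes notation. Section~\ref{sec:unfold} states the unfolding inequalities, which apply to general targets, and Section~\ref{sec:max} specializes them to the maximum. Section~\ref{sec:depth} compares one hidden layer with two, and Section~\ref{sec:concl} lists open questions. The proofs are in the appendices.

\subsection{Related work}

The closest work is \cite{SRV24}, described above. Its lower bound is Fourier-analytic. Safran \cite{Saf26a} studies the width needed to compute the maximum exactly with more layers. Exponential separations between one and two hidden layers are known for other targets \cite{MCPZ13,ES16,Dan17,SRV25}. Among these, Daniely \cite{Dan17} uses spherical harmonics, and \cite{MCPZ13,SRV25} use lower bounds for the inner product modulo two. These three results bound the weights, while \cite{ES16} uses a distribution of unbounded support; see \cite{SES19} for a discussion. Recent papers prove further separations, including some with unrestricted weights \cite{Saf26b,BGO26,Pro26}. We know of no earlier superpolynomial lower bound for approximating the maximum with one hidden layer at constant or inverse-polynomial accuracy.

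Staircases indexed by the degree were found by Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM21} for random-feature and neural tangent models on the sphere. There the inner weights are random and fixed. In Theorem~\ref{thm:stair} all weights and activations are optimized.

Several of our tools are classical. The algebraic form of the rank bound is Sylvester's catalecticant \cite{IK99}, which is related to the method of partial derivatives \cite{NW96}. Orthogonal expansions on the disc and the ball have long been used in ridge approximation \cite{Osk97,Mai99}. The cutoff in Proposition~\ref{prop:transfer} is the repeated convolution of Ehrenpreis and H\"ormander \cite{Hor83}. The passage from a low-rank matrix to a low-degree polynomial in Appendix~\ref{app:sup} follows the strategy of Razborov \cite{Raz03} and Sherstov \cite{She11} for set disjointness. It uses a variant of the usual hard distribution for comparing two integers \cite{Vio15,BW16}, and an estimate in the style of Newman and Rivlin \cite{NR76}. Our upper bounds use the sampling argument of Maurey and Barron \cite{Bar93} and the polynomial approximation of OR from \cite{BCWZ99}.

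\section{Setting and definitions}\label{sec:setting}

\begin{definition}[Networks]
For $N\geq1$, let $\cR_N$ be the set of functions
\[
g(x)=\sum_{j=1}^N\sigma_j(\ip{w_j}{x}),
\]
where $w_j\in\R^d$ and each $\sigma_j:\R\to\R$ is Borel and locally integrable. Let $\cN_N\subset\cR_N$ be the set of ReLU networks $a_0+\sum_{j=1}^Na_j(\ip{w_j}x-b_j)_+$.
\end{definition}

Norms and inner products of functions refer to Lebesgue measure on $[0,1]^d$, or on $[0,1]$, unless another domain is given. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ is equality up to such constants.

\paragraph*{Measures of complexity.} Let $\cC_N$ be either $\cR_N$ or $\cN_N$. All three theorems hold for both choices. Define
\begin{align*}
\sE(d,N)&=\inf_{g\in\cC_N}\|g-F_d\|_2^2\big/\Var(F_d),\\
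\sN_2(d,\delta)&=\min\{N:\ \|g-F_d\|_2\leq\delta/d\text{ for some }g\in\cC_N\},\\
\sN_\infty(d,\eps)&=\min\{N:\ \textstyle\sup_{[0,1]^d}|g-F_d|\leq\eps\text{ for some }g\in\cC_N\}.
\end{align*}
The factor $1/d$ in $\sN_2$ is the order of the standard deviation of $F_d$. Both classes are invariant under $g\mapsto d(1-g)$. In mean square we may therefore work with the rescaled target
\begin{equation}\label{eq:f}
f(x)=d\,(1-F_d(x))=d\int_0^1\prod_{i=1}^d\one\{x_i\leq t\}\,dt .
\end{equation}
It satisfies $\E f=d/(d+1)$ and $\|f\|_2^2=2d^2/((d+1)(d+2))\leq2$. In particular $\Var(f)\to1$.

\paragraph*{Decomposition by degree.} The role played in \cite{JKMS25} by the spaces of spherical harmonics is played here by the orthogonal decomposition of Hoeffding \cite{Hoe48},
\[
L^2([0,1]^d)=\bigoplus_{\ell=0}^dV_\ell .
\]
The space $V_\ell$ is the closed span of the products $\prod_{i\in A}\phi_i(x_i)$ with $|A|=\ell$ and $\int\phi_i=0$. It is invariant under permutations of the coordinates. We write $f_\ell$ for the projection of $f$ onto $V_\ell$.

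\section{Unfolding sums of single-index functions}\label{sec:unfold}

For a test function $\Psi$, consider the tensor $\int g\,\nabla^\ell\Psi$. With the Gaussian density in place of $\Psi$, this is the Hermite coefficient tensor of $g$, up to normalization. If $g=\sigma(\ip wx)$, it is a multiple of $w^{\otimes\ell}$ for \emph{every} $\Psi$. This is the counterpart of the reproducing property in \cite{JKMS25}, and it lets us fit $\Psi$ to the target and the domain.

\begin{lemma}[Unfolding]\label{lem:unfold}
Let $g\in\cR_N$ and $\Psi\in C_c^\infty(\R^d)$. Given finite families of complex polynomials $(p_a)$ and $(q_b)$, put
\[
M_{ab}=\int_{\R^d} g\cdot p_a(\partial)q_b(\partial)\Psi .
\]
\begin{itemize}
\item[(i)] If all $p_a$ are homogeneous of the same degree, then $\rank M\leq N$.
\item[(ii)] If all $p_a$ have degree at most $K$, then $\rank M\leq(K+1)N$.
\end{itemize}
If $g\in L^2(\Omega)$ for an open set $\Omega$ and the integrals are taken over $\Omega$, the same holds for any $\Psi$ that admits $\Psi_m\in C_c^\infty(\Omega)$ with $p_a(\partial)q_b(\partial)\Psi_m\to p_a(\partial)q_b(\partial)\Psi$ in $L^2(\Omega)$ for all $a,b$.
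\end{lemma}

\paragraph*{The trace of the unfolding.} For mean-square bounds we index rows and columns by the sets $A\subseteq[d]$ of size $\ell$, and use the operators $\partial_A=\prod_{i\in A}\partial_i$. The trace of this matrix is an inner product with an explicit function.

\begin{proposition}[Trace inequality]\label{prop:trace}
Let $\psi\in C_c^\infty(0,1)$ be real, let $\beta>0$ satisfy $\beta\|\psi''\|_2\leq1/2$, and put
\[
\lambda=\max(1,\|\psi\|_2^2)+2\beta^2\|\psi'\|_2^4 .
\]
For $I\subseteq[d]$ and $1\leq\ell\leq d$, define
\[
\Theta_{I,\ell}(x)=\sum_{A\subseteq I,\ |A|=\ell}\ \prod_{i\in A}\psi''(x_i)\prod_{i\in I\setminus A}\psi(x_i).
\]
Then every $g\in L^2([0,1]^d)$ satisfies
\[
|\ip g{\Theta_{I,\ell}}|\leq\binom d\ell^{1/2}\beta^{-\ell}\lambda^{d/2}\|g\|_2 .
\]
If in addition $g\in\cR_N$, the same bound holds with $N$ in place of $\binom d\ell$.
\end{proposition}

A network thus loses a factor $(N/\binom d\ell)^{1/2}$ in this bound. Only the norm of the whole network appears, so cancellations between large neurons play no role.

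\paragraph*{From derivatives to translations.} For uniform bounds we need a matrix built from values of the target. The matrix $g(x+y)$ can have large rank even for a single neuron. After smoothing, however, a translation is close to a differential operator of moderate order, and Lemma~\ref{lem:unfold}(ii) applies. Let $o=(1/2,\dots,1/2)$ and $r=1/100$.

\begin{proposition}[Translation matrices]\label{prop:transfer}
Let $F:[0,1]^d\to[0,1]$ be $1$-Lipschitz for the $\ell_\infty$ distance, let $0<\eps\leq1/2$, and let $g\in\cR_N$ satisfy $\sup_{[0,1]^d}|g-F|\leq\eps$. For all finite sets $X,Y\subset[-r,r]^d$, there is a real matrix $M$ with
\[
\rank M\leq N(d/\eps)^C\qquad\text{and}\qquad |M_{xy}-F(o+x+y)|\leq5\eps\quad(x\in X,\ y\in Y).
\]
\end{proposition}

These three statements are proved in Appendix~\ref{app:unfold}.

\section{Approximating the maximum}\label{sec:max}

\paragraph*{Polynomial width.} We begin with the limit of the optimal error.

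\begin{theorem}[Staircase]\label{thm:stair}
Fix an integer $k\geq0$, and let $N=N(d)\geq1$.
\begin{itemize}
\item[(i)] If $N/d^{k+1}\to0$, then $\liminf_{d\to\infty}\sE(d,N)\geq2^{-k}$.
\item[(ii)] If $N/d^k\to\infty$, then $\limsup_{d\to\infty}\sE(d,N)\leq2^{-k}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:stair}. The component $f_\ell$ is an integral of functions $\sum_{|A|=\ell}\prod_{i\in A}\phi(x_i)$, with $\phi$ concentrated near $1$. For (ii), we expand $\phi$ in exponentials and use that a product of exponentials is a single ridge function. For (i), we choose $\psi''$ nearly proportional to $\phi$ in Proposition~\ref{prop:trace}. The remaining factors $\psi(x_i)$ must vanish at the boundary, so they distort the test function by a constant amount. Averaging over a sparse random set $I$ removes this distortion.

\paragraph*{Mean-square error at all accuracies.} The next result is non-asymptotic.

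\begin{theorem}[Mean-square approximation]\label{thm:L2}
There is a universal $\delta_0>0$ such that, for all $d\geq3$ and $0<\delta\leq\delta_0$,
\[
\log\sN_2(d,\delta)\asymp L\log\Big(2+\frac dL\Big),\qquad L=\log(1/\delta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:L2}. For $L<2d$, the lower bound comes from Proposition~\ref{prop:trace} at a degree $\ell\asymp L$. For larger $L$, the main obstacle is the set where three coordinates tie. We isolate it in a two-dimensional slice, where rotational symmetry diagonalizes the unfolding.

\paragraph*{Uniform error.} In the uniform norm the maximum is much harder to approximate.

\begin{theorem}[Uniform approximation]\label{thm:sup}
There is a universal $\eps_0>0$ such that, for all $d\geq3$ and $0<\eps\leq\eps_0$,
\[
\log\sN_\infty(d,\eps)\asymp L+\sqrt{d\min(d,L)}\,\log L,\qquad L=\log(1/\eps).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sup}. The factor $\sqrt{d\min(d,L)}$ is the degree needed to approximate the OR of $d$ bits within $\eps$. The factor $\log L$ is the cost, per degree, of comparing two numbers to precision $\eps$. The condition $d\geq3$ is needed in both theorems, since $F_2=x_1+(x_2-x_1)_+$.

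\section{Revisiting depth separation for the maximum}\label{sec:depth}

A second hidden layer makes the problem easy. Consider
\begin{equation}\label{eq:deep}
x\longmapsto\sum_{m=0}^{\lceil1/\eps\rceil-1}\min\Big(\eps,\ \sum_{i=1}^d(x_i-m\eps)_+\Big).
\end{equation}
The terms with $(m+1)\eps\leq F_d(x)$ equal $\eps$, and those with $m\eps\geq F_d(x)$ vanish. There is at most one other term, and it lies in $[0,\eps]$. So \eqref{eq:deep} is within $\eps$ of $F_d$ on the cube. It is a ReLU network with two hidden layers and $O(d/\eps)$ neurons. Comparing it with Theorems~\ref{thm:L2} and~\ref{thm:sup} gives the following.

\begin{corollary}\label{cor:sep}
For each fixed $\eps\leq\eps_0$, uniform error $\eps$ is achieved with $O(d)$ neurons in two hidden layers, while the optimal width of one hidden layer is $2^{\Theta(\sqrt d)}$. For each fixed $\gamma>0$, root mean squared error $d^{-1-\gamma}$ is achieved with polynomially many neurons in two hidden layers, while the optimal width of one hidden layer is $d^{\Theta(\log d)}$.
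\end{corollary}

The second statement is in the setting of \cite{SRV24}. It makes their separation superpolynomial and removes the bound on the weights. The accuracy at which this happens is sharp: a constant function has error at most $1/d$, and by Theorem~\ref{thm:stair} no network of polynomial width has error $o(1/d)$.

\section{Conclusion}\label{sec:concl}

We determined the width needed to approximate the maximum with one hidden layer. At polynomial widths the problem decouples across degrees, which gives the limit of the error exactly. At all small errors, unfolding gives the logarithm of the width up to constants. We mention two questions that the results leave open.

\paragraph*{Transitions and constants.} Theorem~\ref{thm:stair} does not identify the limit of $\sE(d,N)$ when $N/d^k$ tends to a positive constant. We also do not know the leading constants in Theorems~\ref{thm:L2} and~\ref{thm:sup}, or whether width $2^{\Omega(\sqrt d)}$ is needed for every uniform error below the trivial value $1/2$.

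\paragraph*{Other targets and inputs.} Propositions~\ref{prop:trace} and~\ref{prop:transfer} do not refer to the maximum. It would be natural to apply them to other order statistics, and to look for the analogue of Theorem~\ref{thm:stair} under Gaussian inputs.

\clearpage
\appendix

\section{Proofs of the unfolding inequalities}\label{app:unfold}

\subsection{Proof of Lemma~\ref{lem:unfold}}

Rank is subadditive, so it suffices to treat $g=\sigma(\ip wx)$. We may assume $\|w\|_2=1$, since a constant is a ridge function in any direction. Let $\Phi\in C_c^\infty(\R^d)$. If $v\perp w$, integrating along lines parallel to $v$ gives $\int g\,\partial_v\Phi=0$. Hence $\int g\,\partial_i\Phi=w_i\int g\,\partial_w\Phi$. Iterating this identity gives
\[
M_{ab}=\sum_{\ell}p_a^{[\ell]}(w)\int g\cdot\partial_w^\ell q_b(\partial)\Psi ,
\]
where $p_a^{[\ell]}$ is the homogeneous part of $p_a$ of degree $\ell$. Each $\ell$ contributes a matrix of rank at most one, which proves (i) and (ii). The last statement holds because an upper bound on the rank is preserved under entrywise limits. \qed

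\subsection{Proof of Proposition~\ref{prop:trace}}

Let $\Psi=\prod_{i\in I}\psi(x_i)$, and let $M_{AB}=\ip g{\partial_A\partial_B\Psi}$ for subsets $A,B\subseteq I$ of size $\ell$. Then
\[
|\ip g{\Theta_{I,\ell}}|=|\tr M|\leq\sqrt{\rank M}\,\|M\|_F .
\]
The rank is always at most $\binom d\ell$. If $g\in\cR_N$, it is at most $N$ by Lemma~\ref{lem:unfold}(i). To apply the lemma, multiply $\Psi$ by smooth cutoffs tending to $1$ in the coordinates outside $I$, which are never differentiated.

It remains to show that $\|M\|_F\leq\beta^{-\ell}\lambda^{d/2}\|g\|_2$. Write $uu^*$ for the operator $v\mapsto\ip uvu$ on $L^2[0,1]$, and put
\[
S=\psi\psi^*+2\beta\,\psi'(\psi')^*+\beta^2\,\psi''(\psi'')^* .
\]
Let $S_i=S$ for $i\in I$, and let $S_i$ be the projection onto the constants otherwise. Summing over subsets of all sizes,
\[
\beta^{2\ell}\|M\|_F^2\leq\sum_{A,B\subseteq I}\beta^{|A|+|B|}\ip g{\partial_A\partial_B\Psi}^2=\ip g{(S_1\otimes\dots\otimes S_d)g}\leq\|S\|_{\rm op}^{|I|}\|g\|_2^2 .
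\]
The norm of $S$ is the top eigenvalue of the Gram matrix of $(\psi,\sqrt{2\beta}\psi',\beta\psi'')$. Put $a=\max(1,\|\psi\|_2^2)$ and $b=\beta\|\psi'\|_2^2$. By integration by parts, this Gram matrix is at most
\[
\begin{pmatrix}a&0&-b\\0&2b&0\\-b&0&1/4\end{pmatrix}
\]
in the positive semidefinite order. We have $2b\leq2\beta\|\psi\|_2\|\psi''\|_2\leq a$. The remaining $2\times2$ block has top eigenvalue at most $a+b^2/(a-1/4)\leq a+2b^2=\lambda$. So $\|S\|_{\rm op}\leq\lambda$, and the claim follows since $\lambda\geq1$. \qed

\subsection{Proof of Proposition~\ref{prop:transfer}}

\textbf{Step 1: the cutoff.} Fix an even probability density $\rho\in C_c^\infty(-1/2,1/2)$ with $\|\rho'\|_{L^1}\leq4$. Let $m=\lceil C\eps^{-2}\log(d/\eps)\rceil$ for a large universal $C$. Let $Z$ be the average of $2m$ independent variables with density $\rho$, and let $\psi\in C_c^\infty(0,1)$ be the density of $1/2+Z$. It is a translate of a convolution of $2m$ densities. Differentiating $j$ distinct factors gives
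\[
\|\psi^{(j)}\|_{L^1}\leq(8m)^j\qquad(j\leq2m).
\]
Since $j!\geq(j/e)^j$ and $16er<1/2$, it follows that
\begin{equation}\label{eq:ehr}
\frac{(2r)^j}{j!}\|\psi^{(j)}\|_{L^1}\leq2^{-j}\qquad(m\leq j\leq2m).
\end{equation}

\textbf{Step 2: translations in one variable.} Put $p_s(\zeta)=\sum_{j<m}(-s\zeta)^j/j!$. For $|s|,|t|\leq r$ we have
\[
p_s(\zeta)p_t(\zeta)=p_{s+t}(\zeta)+\sum_{j=m}^{2m-2}\gamma_j\zeta^j,\qquad|\gamma_j|\leq(2r)^j/j! .
\]
Taylor's formula and \eqref{eq:ehr} give $\|p_{s+t}(\partial)\psi-\psi(\cdot-s-t)\|_{L^1(\R)}\leq2^{-m}$. Applying \eqref{eq:ehr} to the remaining terms,
\begin{equation}\label{eq:shift}
\|p_s(\partial)p_t(\partial)\psi-\psi(\cdot-s-t)\|_{L^1(\R)}\leq3\cdot2^{-m}.
\end{equation}

\textbf{Step 3: the matrix.} Let $\Psi=\psi^{\otimes d}$, and define
\[
\Psi_{xy}=\Big(\prod_ip_{x_i}(\partial_i)\Big)\Big(\prod_ip_{y_i}(\partial_i)\Big)\Psi,\qquad M_{xy}=\int g\,\Psi_{xy}.
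\]
Lemma~\ref{lem:unfold}(ii) gives $\rank M\leq Ndm\leq N(d/\eps)^C$. By \eqref{eq:shift},
\[
\|\Psi_{xy}-\Psi(\cdot-x-y)\|_{L^1(\R^d)}\leq(1+3\cdot2^{-m})^d-1\leq\eps .
\]
Extend $F$ to $\R^d$ by clipping each coordinate to $[0,1]$. The function $\Psi_{xy}$ is supported in the cube and has $L^1$ norm at most $2$, so $|M_{xy}-\int F\Psi_{xy}|\leq2\eps$. Next, $\int F\Psi_{xy}$ is within $\eps$ of $\E F(o+x+y+\mathbf Z)$, where $\mathbf Z$ consists of $d$ independent copies of $Z$. By Hoeffding's inequality, $\P(\|\mathbf Z\|_\infty>\eps)\leq2de^{-4m\eps^2}\leq\eps$. Hence this expectation is within $2\eps$ of $F(o+x+y)$. The three errors add up to $5\eps$. \qed

\section{The staircase}\label{app:stair}

In this appendix $d\to\infty$ while all other data are fixed. Constants in $O(\cdot)$ may depend on those data.

\subsection{The components of the maximum}

For $\phi\in L^2[0,1]$, write $e_\ell[\phi]=\sum_{|A|=\ell}\prod_{i\in A}\phi(x_i)$. Let $\phi,\tilde\phi$ have mean zero. Terms with different $A$ are then orthogonal, so $\ip{e_\ell[\phi]}{e_\ell[\tilde\phi]}=\binom d\ell\ip\phi{\tilde\phi}^\ell$. If also $\sqrt d\|\phi\|_2\leq B$ and $\sqrt d\|\tilde\phi\|_2\leq B$, telescoping gives
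\begin{equation}\label{eq:lip}
\|e_\ell[\phi]-e_\ell[\tilde\phi]\|_2=\binom d\ell^{1/2}\|\phi^{\otimes\ell}-\tilde\phi^{\otimes\ell}\|_2\leq\ell B^{\ell-1}\sqrt d\,\|\phi-\tilde\phi\|_2 .
\end{equation}
For $v\in L^2(0,\infty)$, put $v_d(x)=v(d(1-x))$ and $J_dv=v_d-\int_0^1v_d$. The map $J_d$ is linear, and $\sqrt d\|J_dv\|_2\leq\|v\|_{L^2(0,\infty)}$.

\begin{lemma}\label{lem:comp}
Fix $\ell\geq0$.
\begin{itemize}
\item[(i)] $\|f_\ell\|_2^2\to2^{-\ell}$. Consequently $\|f-\sum_{j\leq k}f_j\|_2^2\to2^{-k}$ for each fixed $k$.
\item[(ii)] Let $\cD$ be dense in $L^2(0,\infty)$ and let $\eta>0$. There are finitely many $c_a\in\R$ and $v^a\in\cD$, independent of $d$, with $\limsup_d\|f_\ell-\sum_ac_a\,e_\ell[J_dv^a]\|_2\leq\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\iota_\tau=\one_{[0,\tau)}$, and substitute $t=1-\tau/d$ in \eqref{eq:f}. Since $\one\{x\leq t\}=(1-\tau/d)-J_d\iota_\tau(x)$,
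\begin{equation}\label{eq:fl}
f_\ell=(-1)^\ell\int_0^d(1-\tau/d)^{d-\ell}\,e_\ell[J_d\iota_\tau]\,d\tau .
\end{equation}
We have $d\ip{J_d\iota_\tau}{J_d\iota_{\tau'}}=\min(\tau,\tau')-\tau\tau'/d$, so $\|e_\ell[J_d\iota_\tau]\|_2\leq\tau^{\ell/2}$. Also $(1-\tau/d)^{d-\ell}\leq e^{-\tau/2}$ for $d\geq2\ell$. By dominated convergence,
\[
\|f_\ell\|_2^2\to\int_0^\infty\!\!\int_0^\infty e^{-\tau-\tau'}\frac{\min(\tau,\tau')^\ell}{\ell!}\,d\tau\,d\tau'=2\int_0^\infty e^{-2\tau}\frac{\tau^\ell}{\ell!}\,d\tau=2^{-\ell}.
\]
Together with $\|f\|_2^2\to2$, this proves (i).

The same bounds let us truncate \eqref{eq:fl} to a fixed interval $[0,T]$ with an error that is small uniformly in $d$. On this interval the weight tends uniformly to $e^{-\tau}$. By \eqref{eq:lip}, the maps $\tau\mapsto e_\ell[J_d\iota_\tau]$ are equicontinuous there, so we may replace the integral by a Riemann sum with fixed nodes. By \eqref{eq:lip} again, we may replace each of the finitely many $\iota_\tau$ by a nearby element of $\cD$.
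\end{proof}

\subsection{The lower bound}

Here and in Appendix~\ref{app:L2}, $\chi:\R\to[0,1]$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$.

\begin{lemma}\label{lem:orth}
Fix $\ell\geq1$. If $N=o(d^\ell)$ and $g=g^{(d)}\in\cR_N$ satisfies $\|g\|_2=O(1)$, then $\ip g{f_\ell}\to0$.
\end{lemma}

\begin{proof}
The space $\cD=\{u'':u\in C_c^\infty(0,\infty)\}$ is dense in $L^2(0,\infty)$, because a function orthogonal to it is affine and square integrable, hence zero. By Lemma~\ref{lem:comp}(ii), it suffices to show that $\ip g{e_\ell[J_dv]}\to0$ for $v=u''\in\cD$. For large $d$ we have $J_dv=v_d$.

\textbf{Step 1: the test function.} Fix $T\geq1$ and put
\[
\psi(x)=\chi(dx)\,\chi(d(1-x))+Tu(d(1-x)),\qquad\phi=\frac{\psi''}{Td^2}.
\]
For large $d$ we have $\psi\in C_c^\infty(0,1)$, so $\phi$ has mean zero. Moreover,
\begin{equation}\label{eq:phiv}
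\sqrt d\,\|\phi-v_d\|_2\leq C/T .
\end{equation}
The functions $\psi-1$, $\psi'/d$ and $\phi$ are $O(1)$, and they vanish outside a set of measure $O(1/d)$. Hence $\|\psi\|_2^2=1+O(1/d)$, $\|\psi'\|_2^2=O(d)$ and $\|\psi''\|_2^2=O(d^3)$. Proposition~\ref{prop:trace} applies with $\beta$ a small fixed multiple of $d^{-3/2}$, and then $\lambda=1+O(1/d)$. Uniformly in $I\subseteq[d]$, it gives
\begin{equation}\label{eq:smallI}
(Td^2)^{-\ell}\,|\ip g{\Theta_{I,\ell}}|=O\big(d^{-2\ell}\sqrt N\,d^{3\ell/2}\big)=o(1).
\end{equation}

\textbf{Step 2: averaging over $I$.} Define
\[
\Xi_\theta=\sum_{|A|=\ell}\ \prod_{i\in A}\phi(x_i)\prod_{i\notin A}\big(1+\theta(\psi(x_i)-1)\big),
\]
so that $\Xi_0=e_\ell[\phi]$. Fix $\theta\in(0,1)$, and let $I$ contain each coordinate independently with probability $\theta$. Then $(Td^2)^{-\ell}\,\E_I\Theta_{I,\ell}=\theta^\ell\,\Xi_\theta$. By \eqref{eq:smallI}, $\ip g{\Xi_\theta}\to0$.

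\textbf{Step 3: letting $\theta\to0$.} The function $\Xi_\theta$ is the coefficient of $z^\ell$ in
\[
\prod_{i=1}^d\big(1+z\phi(x_i)+\theta(\psi(x_i)-1)\big).
\]
For complex $z,\theta$ of modulus at most $1$, this product has squared norm at most $(1+O(1/d))^d$. So its norm is at most a constant $B_T$ that does not depend on $d$, $z$ or $\theta$. Cauchy's estimate gives $\|\Xi_\theta\|_2\leq B_T$ for $|\theta|\leq1$. The Schwarz lemma, applied to the polynomial $\theta\mapsto\int g\,(\Xi_\theta-\Xi_0)$, gives $|\ip g{\Xi_\theta-\Xi_0}|\leq2B_T\theta\|g\|_2$ for $\theta\in(0,1)$.

Letting $d\to\infty$ and then $\theta\to0$, we get $\ip g{e_\ell[\phi]}\to0$. By \eqref{eq:lip} and \eqref{eq:phiv}, $\limsup_d|\ip g{e_\ell[v_d]}|$ is at most $1/T$ times a constant independent of $T$. Now let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(i)]
Let $g\in\cR_N$. We may assume $\|g-f\|_2\leq2$, so that $\|g\|_2\leq4$. Fix $K>k$ and put $h=\sum_{k<\ell\leq K}f_\ell$. By Lemma~\ref{lem:orth},
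\[
\|f-g\|_2\,\|h\|_2\geq\ip{f-g}h=\|h\|_2^2-o(1).
\]
Lemma~\ref{lem:comp}(i) now gives $\liminf_d\|f-g\|_2^2\geq2^{-k}-2^{-K}$. Let $K\to\infty$, and recall that $\Var(f)\to1$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(ii)]
Let $\cD$ be the span of the functions $e^{-ms}$ with integers $m\geq1$. It is dense in $L^2(0,\infty)$, by the substitution $y=e^{-s}$ and the Weierstrass theorem. By Lemma~\ref{lem:comp}, it suffices to approximate $e_\ell[J_dv]$, for fixed $v\in\cD$ and $\ell\leq k$, to any fixed accuracy with $O(d^k)$ ReLU neurons. Since $\int v_d=O(1/d)$, the coefficients in
\[
e_\ell[J_dv]=\sum_{j=0}^\ell\binom{d-j}{\ell-j}\Big(-\int_0^1v_d\Big)^{\ell-j}e_j[v_d]
\]
are $O(1)$. So it suffices to approximate $e_j[v_d]$ for $1\leq j\leq k$.

Write $s_i=d(1-x_i)\geq0$. For each $A$ of size $j$, the product $\prod_{i\in A}v(s_i)$ is a fixed finite linear combination of ridge functions $\exp(-\sum_{i\in A}m_is_i)$ with all $m_i\geq1$. Given $\eta>0$, choose a continuous piecewise linear $\zeta$, with finitely many pieces and vanishing at large arguments, such that $|\zeta(y)-e^{-y}|\leq\eta e^{-y/2}$ for $y\geq0$. Replacing each exponential by $\zeta$ gives a ReLU network with $O(d^j)$ neurons. Its pointwise error is at most
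\[
C_{v,j}\,\eta\sum_{|A|=j}\prod_{i\in A}e^{-s_i/2}\leq C_{v,j}\,\eta\prod_{i=1}^d(1+e^{-s_i/2}),
\]
where $C_{v,j}$ depends only on $v$ and $j$. The last product has squared norm at most $(1+5/d)^d\leq e^5$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\section{Mean-square approximation at all accuracies}\label{app:L2}

\subsection{A bound at growing degree}

\begin{proposition}\label{prop:grow}
There are universal constants $c_1,C_1>0$ with the following property. Let $\ell$ be even, with $2\leq\ell\leq d/4$. If $g\in\cR_N$ and $\|g-f\|_2\leq e^{-C_1\ell}$, then $N\geq(c_1d/\ell)^\ell$.
\end{proposition}

\begin{proof}
Put $h=\ell/d$, $\psi(x)=\chi(x/h)\chi((1-x)/h)$ and $\Theta=\Theta_{[d],\ell}$. Then $\|\psi\|_2\leq1$, $\|\psi'\|_2^2\leq C/h$ and $\|\psi''\|_2^2\leq C/h^3$. In Proposition~\ref{prop:trace} we can take $\beta=ch^{3/2}$, which gives $\lambda\leq1+Ch$ and $\lambda^{d/2}\leq C^\ell$. Since $\binom d\ell\leq(e/h)^\ell$ and $\|g\|_2\leq3$, we obtain
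\begin{equation}\label{eq:two}
|\ip{g-f}\Theta|\leq C^\ell h^{-2\ell}\|g-f\|_2,\qquad|\ip g\Theta|\leq C^\ell h^{-3\ell/2}\sqrt N .
\end{equation}
On the other hand, \eqref{eq:f} gives
\[
\ip f\Theta=d\binom d\ell\int_0^1\psi'(t)^\ell\Big(\int_0^t\psi\Big)^{d-\ell}dt .
\]
The integrand is nonnegative because $\ell$ is even. For $t\geq1-h$ we have $\int_0^t\psi\geq1-2h\geq e^{-4h}$. Since $\int_{1-h}^1|\psi'|=1$, Jensen's inequality gives $\int_{1-h}^1|\psi'|^\ell\geq h^{1-\ell}$. Using $\binom d\ell\geq h^{-\ell}$ and $dh\geq1$, we get
\[
\ip f\Theta\geq e^{-4\ell}h^{-2\ell}.
\]
For $C_1$ large, the first bound in \eqref{eq:two} implies $\ip g\Theta\geq\frac12e^{-4\ell}h^{-2\ell}$. The second bound then gives $\sqrt N\geq c^\ell h^{-\ell/2}$.
\end{proof}

\subsection{A bound from circular harmonics}

\begin{proposition}\label{prop:plane}
For $d\geq3$ and $g\in\cR_N$, we have $\|g-F_d\|_2\geq2^{-7-d/2}(N+3)^{-4}$.
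\end{proposition}

\begin{proof}
\textbf{Step 1: the disc.} Let $\Omega\subset\R^2$ be the open unit disc and $G(x)=\max(x_1,x_2,0)$. We show that every $g\in\cR_N$ on $\R^2$ satisfies
\begin{equation}\label{eq:disc}
\|g-G\|_{L^2(\Omega)}\geq\tfrac18(N+3)^{-4}.
\end{equation}
We may assume $g\in L^2(\Omega)$. Put $Q=\partial_1\partial_2(\partial_1+\partial_2)$. Since $(\partial_1+\partial_2)G=1-\one\{x_1<0\}\one\{x_2<0\}$, the distribution $QG$ is minus the point mass at the origin. Therefore
\begin{equation}\label{eq:delta}
\int G\cdot Q\Phi=\Phi(0)
\end{equation}
for $\Phi\in C_c^\infty(\Omega)$. By density and the Sobolev embedding, this extends to $\Phi\in H_0^3(\Omega)$.

Write $z=x_1+ix_2$, $\partial_z=(\partial_1-i\partial_2)/2$ and $\partial_{\bar z}=(\partial_1+i\partial_2)/2$. Let $n=2N+3$ and $\Psi=(1-z\bar z)_+^n\in H_0^n(\Omega)$. For $u\in L^2(\Omega)$ and $0\leq a,b\leq N$, define
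\[
M_{ab}(u)=\int_\Omega u\cdot\big(\partial_z^a\partial_{\bar z}^{N-a}\big)\big(\partial_z^{N-b}\partial_{\bar z}^{b}Q\big)\Psi .
\]
By Lemma~\ref{lem:unfold}(i), the $(N+1)\times(N+1)$ matrix $M(g)$ is singular.

By \eqref{eq:delta}, $M_{ab}(G)=\partial_z^{N+a-b}\partial_{\bar z}^{N-a+b}\Psi(0)$. This vanishes for $a\neq b$, because $\Psi$ is radial. For $a=b$ it equals $(-1)^N\binom nNN!^2=(-1)^Nn!\,N!/(N+3)!$. Thus $M(G)$ is a multiple of the identity, and the singularity of $M(g)$ implies
\[
\|M(g-G)\|_{\rm op}\geq n!\,(N+3)^{-3}.
\]

The symbols of $\partial_z$ and $\partial_{\bar z}$ have modulus $|\xi|/2$, and that of $Q$ has modulus at most $|\xi|^3$. By Plancherel's theorem, each test function in the definition of $M$ has norm at most
\[
8\|\partial_z^n\Psi\|_{L^2(\Omega)}=8\,n!\,\|\bar z^n\|_{L^2(\Omega)}=8\,n!\sqrt{\pi/(n+1)}\leq8\,n!.
\]
So $\|M(g-G)\|_{\rm op}\leq8(N+1)\,n!\,\|g-G\|_{L^2(\Omega)}$, which proves \eqref{eq:disc}.

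\textbf{Step 2: slicing.} Fix $(x_3,\dots,x_d)$ whose maximum $m$ lies in $[1/4,3/4]$. Such points have measure $(3^{d-2}-1)/4^{d-2}\geq2^{-d}$. On the disc $(x_1,x_2)=(m,m)+y/4$, $y\in\Omega$, we have $F_d=m+G(y)/4$, and $g$ restricts to a sum of $N$ ridge functions of $y$. By \eqref{eq:disc}, the $L^2$ error on this slice is at least $2^{-7}(N+3)^{-4}$. Integrating its square over the slices proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:L2}}

\textbf{Lower bound.} Let $g\in\cR_N$ satisfy $\|g-f\|_2\leq\delta$. If $L\geq2d$, Proposition~\ref{prop:plane} applied to $1-g/d$ gives $4\log(N+3)\geq L/2-C$. This is the required bound when $\delta_0$ is small.

Suppose $L<2d$. Put $c_2=\min(1/C_1,\,c_1^2/2,\,1/8)$, and let $\ell$ be the largest even integer at most $c_2L$. For $\delta_0$ small, $\ell\geq\max(2,c_2L/2)$. Also $\ell/d\leq\min(c_1^2,1/4)$ and $\delta\leq e^{-C_1\ell}$. Proposition~\ref{prop:grow} gives $N\geq(d/\ell)^{\ell/2}$. Since $d/\ell\geq\max(4,8d/L)\geq2+d/L$, the bound follows.

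\textbf{Upper bound.} Assume $L\geq2$ and put $h=\min(1,4L/d)$. Let $\tilde f$ be the part of the integral \eqref{eq:f} with $t\geq1-h$. Then $0\leq\tilde f\leq f$, and
\[
\|f-\tilde f\|_2\leq d\int_0^{1-h}t^{d/2}dt\leq2e^{-2L}\leq\delta/3 .
\]
The Fourier coefficients of $\tilde f$ on the cube are
\[
a(\xi)=d\int_{1-h}^1\prod_{i=1}^db_t(\xi_i)\,dt,\qquad b_t(m)=\int_0^te^{-2\pi imx}dx,\qquad\xi\in\mathbb Z^d .
\]
For $t\geq1-h$ we have $|b_t(0)|\leq1$, and $|b_t(m)|\leq\min(h,1/|m|)$ for $m\neq0$. Put $\theta=1/(2+\log(1/h))$ and $p=2-\theta\in[3/2,2)$. Since $h^{-\theta}\leq e$,
\[
\sum_{m\in\mathbb Z}|b_t(m)|^p\leq1+Ch^{p-1}\leq1+Ceh .
\]
Minkowski's inequality and $dh\leq4L$ now give $\sum_\xi|a(\xi)|^p\leq(dh)^pe^{Cdh}\leq e^{CL}$.

Discard the coefficients of modulus less than $\tau$. The squared error is at most $\tau^\theta e^{CL}$, which is at most $\delta^2/9$ if $\log(1/\tau)$ is a large constant times $L/\theta$. The remaining coefficients define a real trigonometric polynomial. The sum of their moduli is at most $\|\tilde f\|_2^2/\tau\leq2/\tau$. Their frequencies satisfy $\|\xi\|_\infty\leq d/\tau$, because $|a(\xi)|\leq d/\|\xi\|_\infty$ for $\xi\neq0$.

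By Lemma~\ref{lem:sample}, a ReLU network of width $(d/(\tau\delta))^C$ is within $\delta/3$ of this polynomial. Finally, $1/\theta\leq C\log(2+d/L)$, and $\log d\leq L\log(2+d/L)$ by Bernoulli's inequality. So the logarithm of the width is at most $CL\log(2+d/L)$. \qed

\section{Uniform approximation}\label{app:sup}

\subsection{The rank of simultaneous comparisons}

\begin{proposition}\label{prop:compare}
There is a universal $C_0>0$ with the following property. Let $n\geq16$ and $1\leq k\leq d/2$ be integers. Put $U=\{-1,\dots,4^n-1\}$ and $V=\{0,\dots,4^n\}$, and let
\[
H(u,v)=\prod_{i=1}^d\one\{u_i\leq v_i\},\qquad u\in U^d,\ v\in V^d .
\]
Every real matrix $G$ whose entries are within $e^{-C_0k}$ of those of $H$ has $\rank G\geq e^{-C_0k}\,n^{\sqrt{dk}/2}$.
\end{proposition}

\begin{proof}
Write $R=\rank G$ and $\eta=e^{-C_0k}$.

\textbf{Step 1: a family of couplings.} Identify $W=\{0,\dots,4^n-1\}$ with strings of $n$ digits in base $4$, most significant first. We define laws $\kappa_0,\kappa_1$ on $W\times W$. Choose $j\in[n]$ uniformly. Before position $j$, the two strings have the same uniformly random digits. After position $j$, all digits are independent and uniform. At position $j$, the pair of digits is uniform on $\{(0,1),(2,3)\}$ under $\kappa_0$, and uniform on $\{(0,3),(2,1)\}$ under $\kappa_1$. The two laws have the same marginals. The event $u>v$ has probability $0$ under $\kappa_0$ and $1/2$ under $\kappa_1$.

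Let $\Delta$ be the uniform law on the diagonal of $W\times W$. For $z\in[0,1]$, put
\[
\nu_z=\tfrac12\Delta+\tfrac12\big((1-z)\kappa_0+z\kappa_1\big).
\]
Its marginals $\alpha,\alpha'$ do not depend on $z$. To define a law $\mu_z$ on $U\times V$, draw $(u,v)\sim\nu_z$. Then replace $u$ by $-1$ with probability $1/2$, and independently replace $v$ by $4^n$ with probability $1/2$. The marginals $\pi,\pi'$ of $\mu_z$ do not depend on $z$, and on $W$ each is at least $1/4$ times the uniform law. Moreover,
\begin{equation}\label{eq:mu}
\mu_z(u>v)=\frac z{16},\qquad\mu_z=\pi\otimes\pi'+\frac14(\nu_0-\alpha\otimes\alpha')+\frac z8(\kappa_1-\kappa_0).
\end{equation}
The second formula defines $\mu_z$ for all complex $z$.

\textbf{Step 2: an operator norm bound.} Let $T_z(u,v)=\mu_z(u,v)/\sqrt{\pi(u)\pi'(v)}$. We claim that
\begin{equation}\label{eq:Tz}
\|T_z\|_{\rm op}\leq1\qquad\text{for }|z|\leq n/4 .
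\end{equation}
Following \eqref{eq:mu}, write $T_z=\sqrt\pi\sqrt{\pi'}^{\,\top}+E_0+zE_1$. Both $E_0$ and $E_1$ annihilate $\sqrt\pi$ on the left and $\sqrt{\pi'}$ on the right. So it suffices to show that $\|E_0\|_{\rm op}\leq1/2$ and $\|E_1\|_{\rm op}\leq2/n$.

Let $a,b$ be real functions of unit norm in $L^2(\pi)$ and $L^2(\pi')$. Their norms in $L^2(\alpha)$ and $L^2(\alpha')$ are at most $\sqrt2$. Hence $\frac14|\mathrm{Cov}_{\nu_0}(a,b)|\leq1/2$, which is the bound on $E_0$.

For $E_1$, give $W$ the uniform law, under which $a$ and $b$ have norm at most $2$. Let $D_ja$ and $D_jb$ be their martingale differences with respect to the digits. For a fixed prefix of length $j-1$, let $a_s,b_s$ be the conditional means of $a,b$ given this prefix and next digit $s$. Then
\[
\int a\otimes b\,d(\kappa_1-\kappa_0)=\frac1n\sum_{j=1}^n\E_{\rm prefix}\Big[\frac12(a_0-a_2)(b_3-b_1)\Big].
\]
The quantity $(a_0-a_2)^2$ is at most $8$ times the variance of $a_s$ over a uniform digit $s$, and the same holds for $(b_3-b_1)^2$. By Cauchy--Schwarz, the right side has modulus at most
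\[
\frac4n\sum_{j=1}^n\|D_ja\|_{L^2(W)}\|D_jb\|_{L^2(W)}\leq\frac{16}n .
\]
Dividing by $8$ gives the bound on $E_1$, and \eqref{eq:Tz} follows.

\textbf{Step 3: a polynomial of low degree.} Consider the polynomial
\[
P(z)=\sum_{u,v}G(u,v)\prod_{i=1}^d\mu_z(u_i,v_i).
\]
By \eqref{eq:mu}, $|P(z)-(1-z/16)^d|\leq\eta$ on $[0,1]$. The matrix with entries $\tilde G(u,v)=G(u,v)\prod_i\sqrt{\pi(u_i)\pi'(v_i)}$ has rank $R$ and Frobenius norm at most $2$. So \eqref{eq:Tz} gives
\[
|P(z)|\leq\|\tilde G\|_*\,\|T_z^{\otimes d}\|_{\rm op}\leq2\sqrt R\qquad(|z|\leq n/4).
\]
By Cauchy's estimate, the coefficient of $z^j$ in $P$ has modulus at most $2\sqrt R(4/n)^j$. For an integer $D\geq1$, let $P_D$ be the part of $P$ of degree at most $D$. Since $n\geq16$,
\begin{equation}\label{eq:PD}
|P_D(z)-(1-z/16)^d|\leq\eta+\sqrt R\,n^{-D/2}\qquad(0\leq z\leq1).
\end{equation}

\textbf{Step 4: the degree cannot be small.} Substitute $z=(1-\cos\varphi)/2$. Then $P_D$ becomes a trigonometric polynomial of degree at most $D$. Also $(1-z/16)^d=\E e^{i\varphi S_d}$, where $S_d$ is a sum of $d$ independent steps, each equal to $1$ or $-1$ with probability $1/64$ apiece and to $0$ otherwise.

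Let $K_D$ be the Fej\'er probability measure on the circle, with Fourier coefficients $(1-|j|/D)_+$. Subtract $2K_{2D}-K_D$ from the point mass at $0$. The resulting measure has total variation at most $4$. Its Fourier coefficients are nonnegative, vanish for $|j|\leq D$, and equal $1$ for $|j|\geq2D$. Integrating the difference in \eqref{eq:PD} against it gives
\begin{equation}\label{eq:tail}
\P(|S_d|\geq2D)\leq4\big(\eta+\sqrt R\,n^{-D/2}\big).
\end{equation}

The constant $c_0=\inf_{m\geq1}\P(S_m\geq\sqrt m)$ is positive, since each term is positive and the terms have a positive limit by the central limit theorem. Take $m=\lfloor d/(2k)\rfloor$ and $D=k\lceil\sqrt m\rceil\geq\sqrt{dk}/2$. Split the steps into $2k$ blocks of length $m$ and a remainder. With probability at least $c_0^{2k}/2$, every block has sum at least $\lceil\sqrt m\rceil$ and the remainder has nonnegative sum. By symmetry, $\P(|S_d|\geq2D)\geq c_0^{2k}$.

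Choose $C_0=\log(64/c_0^4)$, so that $\eta\leq c_0^{2k}/8$. Then \eqref{eq:tail} gives $R\geq c_0^{4k}n^D/64\geq e^{-C_0k}n^{\sqrt{dk}/2}$.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:sup}}

Let $g\in\cR_N$ have uniform error at most $\eps$. Setting $x_4=\dots=x_d=0$ and applying Proposition~\ref{prop:plane} in dimension $3$ gives, for $\eps_0$ small,
\begin{equation}\label{eq:L}
\log N\geq cL .
\end{equation}

Next let $n=\lfloor L/4\rfloor$ and $\gamma=r4^{-n}\geq r\sqrt\eps$. With $U,V$ as in Proposition~\ref{prop:compare}, apply Proposition~\ref{prop:transfer} to $F_d$ and the sets
\[
X=\{\gamma(u,b):u\in U^{d-1},\ b\in\{0,1\}\},\qquad Y=\{-\gamma(v,0):v\in V^{d-1}\}.
\]
For these points, $F_d(o+x+y)=\frac12+\gamma\max(b,\max_i(u_i-v_i))$. The value at $b=1$ minus the value at $b=0$ is $\gamma H(u,v)$, where $H$ is the comparison matrix in dimension $d-1$. Subtract the corresponding rows of $M$ and divide by $\gamma$. This gives a matrix of rank at most $N(d/\eps)^C$ whose entries are within $10\eps/\gamma\leq1000\sqrt\eps$ of those of $H$.

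Let $k=\min(\lfloor(d-1)/2\rfloor,\lfloor L/(4C_0)\rfloor)$. For $\eps_0$ small, we have $n\geq\max(16,\sqrt L)$, $k\geq\max(1,c\min(d,L))$ and $1000\sqrt\eps\leq e^{-C_0k}$. Proposition~\ref{prop:compare} gives
\[
\log N\geq c\sqrt{d\min(d,L)}\,\log L-C\log d-CL .
\]
Since $\log d\leq\sqrt d$, the term $C\log d$ is at most half of the first term when $\eps_0$ is small. Adding a large constant multiple of \eqref{eq:L} absorbs the term $CL$ and completes the proof. \qed

\subsection{The upper bound in Theorem~\ref{thm:sup}}

\textbf{Step 1: a polynomial for the product.} We use the following result of \cite{BCWZ99}: for $2^{-d}\leq\eps\leq1/3$, some real polynomial of degree at most $C\sqrt{d\log(1/\eps)}$ is within $\eps$ of the OR function at every point of $\{0,1\}^d$. For smaller $\eps$, OR is computed exactly in degree $d$. Hence there is a multilinear polynomial $q$ of degree at most $D=\lceil C\sqrt{d\min(d,L)}\rceil$ with
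\begin{equation}\label{eq:q}
\Big|q(y)-\prod_{i=1}^d(1-y_i)\Big|\leq\eps
\end{equation}
on $\{0,1\}^d$. By multilinearity, \eqref{eq:q} holds on all of $[0,1]^d$. Averaging over permutations, we may assume that
\[
q(y)=\sum_{j\leq\min(d,D)}c_j\binom dj^{-1}\sum_{|A|=j}\prod_{i\in A}y_i .
\]
The polynomial $q(z,\dots,z)=\sum_jc_jz^j$ is bounded by $2$ on $[0,1]$. Bernstein's growth lemma states that a polynomial of degree at most $D$ bounded by $1$ on $[-1,1]$ is bounded by $(|w|+\sqrt{|w|^2+1})^D$ at any $w\in\mathbb C$. With $w=2z-1$, our polynomial is therefore bounded by $2\cdot11^D$ on $|z|=2$. Cauchy's estimate gives $\sum_j|c_j|\leq4\cdot11^D$.

\textbf{Step 2: a threshold with small Fourier coefficients.} Let $T$ be the convolution of the indicator of $[0,2]+4\mathbb Z$ with the uniform density on $[0,\eps]$. It is $4$-periodic and $1/\eps$-Lipschitz, and takes values in $[0,1]$. It vanishes on $[-1,0]$ and equals $1$ on $[\eps,1]$. Its Fourier coefficients satisfy $|\hat T(m)|\leq C\min(1/|m|,1/(\eps m^2))$ for $m\neq0$, so $\sum_m|\hat T(m)|\leq CL$.

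Let $\phi$ be a Fej\'er mean of $T$, of degree at most $(d/\eps)^C$, with $\sup|\phi-T|\leq\eps/d$. It also takes values in $[0,1]$, and $\sum_m|\hat\phi(m)|\leq CL$.

\textbf{Step 3: the network.} For $x\in[0,1]^d$ and $t\in[0,1]$, the product $\prod_i(1-T(x_i-t))$ lies in $[0,1]$. It equals $1$ if $t\geq F_d(x)$, and $0$ if $t\leq F_d(x)-\eps$. Its integral over $t$ is therefore within $\eps$ of $1-F_d(x)$. Replacing $T$ by $\phi$ and using \eqref{eq:q}, we see that
\[
G(x)=1-\int_0^1q\big(\phi(x_1-t),\dots,\phi(x_d-t)\big)\,dt
\]
is within $3\eps$ of $F_d$. The function $G$ is a real trigonometric polynomial. Its frequencies are at most $(d/\eps)^C$ in each coordinate, and the sum of the moduli of its coefficients is at most $1+4(11CL)^D$. By Lemma~\ref{lem:sample}, some $g\in\cN_N$ is within $4\eps$ of $F_d$, with
\[
\log N\leq C(D\log L+L+\log d).
\]
Since $\log d\leq CD$, replacing $\eps$ by $\eps/4$ proves the upper bound. \qed

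\section{An additional technical lemma}

\begin{lemma}\label{lem:sample}
Let $A\geq2$ and $0<\eta\leq1/2$. Let $G(x)=\sum_\xi a_\xi e^{i\ip\xi x}$ be a real-valued finite sum with $\sum_\xi|a_\xi|\leq A$, in which every frequency satisfies $\|\xi\|_\infty\leq A$. Then some ReLU network with one hidden layer, with width and weights at most $(dA/\eta)^C$, is within $\eta$ of $G$ on $[0,1]^d$.
\end{lemma}

\begin{proof}
Put $A_0=\sum_\xi|a_\xi|$, which we may assume is positive. Taking real parts, $G(x)=A_0\,\E\cos(\ip\xi x+\arg a_\xi)$, where $\xi$ is drawn with probability $|a_\xi|/A_0$. Let $G_m$ be the corresponding average over $m$ independent draws. Both $G$ and $G_m$ are $dA^2$-Lipschitz for the $\ell_\infty$ distance.

Take a grid in the cube of mesh at most $\eta/(8dA^2)$, with at most $(10dA^2/\eta)^d$ points. Let $m=\lceil CA^2\eta^{-2}d\log(dA/\eta)\rceil$. By Hoeffding's inequality and a union bound, $|G_m-G|\leq\eta/4$ on the grid with positive probability. In that case $|G_m-G|\leq\eta/2$ on the cube.

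The argument of each cosine ranges over an interval of length at most $dA$. On this interval, piecewise linear interpolation with $O(dA^2/\eta)$ pieces has error at most $\eta/(2A)$. Substituting these interpolants into $G_m$ gives the required network.
\end{proof}

\end{document}
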